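# A one-step proof of the non-approximability of the Two-Stage Knapsack problem

Claude

*Autonomous unpublished manuscript*

**Key words:** stochastic knapsack problem, two-stage, independent set, non-approximability, approximation algorithms

## 1 Introduction and Problem Formulation

In the knapsack problem one looks for a most rewarding set of items whose total weight stays within a capacity $c>0$. In the *Two-Stage Knapsack problem* the weights are random, and the $n$ items are chosen in two rounds. Packing item $i$ before the weights are revealed earns $r_i>0$. Afterwards, an unpacked item may still be added for a lower reward $0\le\overline r_i<r_i$, and a packed item may be removed at a penalty $d_i>r_i$. Only the final contents have to fit.

We consider weights with $K$ possible outcomes (*scenarios*), listed explicitly in the input. Scenario $k$ has probability $p^k>0$ and gives item $i$ the weight $\chi_i^k\ge0$. Writing $S$ for the set packed in the first stage, the problem reads

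$$
\begin{aligned}
(TSKP)\quad &\max_{S\subseteq\{1,\dots,n\}}\ f(S)=\sum_{i\in S}r_i+\sum_{k=1}^K p^k\,\mathcal Q_k(S), &&\text{(1a)}\\
&\mathcal Q_k(S)=\max\ \sum_{i\in A}\overline r_i-\sum_{i\in D}d_i &&\text{(1b)}\\
&\qquad\text{s.t. } A\subseteq\{1,\dots,n\}\setminus S,\quad D\subseteq S, &&\text{(1c)}\\
&\qquad\phantom{\text{s.t. }}\sum_{i\in(S\setminus D)\cup A}\chi_i^k\le c. &&\text{(1d)}
\end{aligned}
$$

Here $A$ contains the added items and $D$ the removed ones. Let $OPT$ denote the optimal value. A $\rho$-approximation algorithm returns a set $S$ with $f(S)\ge\rho\cdot OPT$. An algorithm that also returns second-stage decisions earns at most $f(S)$, so the hardness result below covers it too.

Kosuch [5] showed that, unless $\mathcal P=\mathcal{NP}$, the $TSKP$ has no polynomial-time $K^{-1/2+\epsilon}$-approximation algorithm for any $\epsilon>0$. (A journal version is [6]. We could not consult it, and our comparison is with the proof outlined in [5].) That proof starts from the reduction of maximum clique to the multidimensional knapsack problem ($MDKP$) in [7]. It reduces the $MDKP$ to a variant of the $TSKP$ without removals, reduces this variant to the $TSKP$, and then shows that these reductions preserve non-approximability.

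We replace this chain by a single instance, written down directly from a graph. Neither intermediate problem appears, and no optimal solutions or values have to be matched. The only outside result we use is the non-approximability of maximum clique, on which [5] also rests. In terms of the complement graph it reads as follows, where $\alpha(G)$ is the largest size of an independent set of $G$.

**Theorem 1.1 (Zuckerman [8], derandomizing Håstad [4])** *Let $\delta>0$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds, in every graph $G$ with $n$ vertices, an independent set of size at least $n^{-1+\delta}\alpha(G)$.*

The ingredients of our instance have precedents. The ideas of letting scenarios act as constraints and of making the second stage nearly irrelevant are taken from [5]. Our weights are a positive integer version of a known encoding of independent sets by one knapsack constraint per vertex, used by Chekuri, Quanrud and Torres [2]. Hardness with exponent $-1+\epsilon$ for the deterministic $MDKP$ goes back to Dean, Goemans and Vondrák [3], under the assumption $\mathcal{NP}\ne\mathcal{ZPP}$. Our contribution is the direct reduction and its short analysis, which also improves the exponent in [5] from $-\frac12$ to $-1$.

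Section 2 gives this proof. A separate proposition, which the proof does not use, then shows that the exponent $-1$ is best possible.

## 2 Non-approximability and Approximability Results

**Theorem 2.1** *Let $\epsilon>0$. Unless $\mathcal P=\mathcal{NP}$, the $TSKP$ has no polynomial-time $K^{-1+\epsilon}$-approximation algorithm. In particular, it has no polynomial-time $K^{-\frac12+\epsilon}$-approximation algorithm.*

**Proof:** We may assume $\epsilon<1$. Let $G$ be a graph on the vertices $1,\dots,n$, with $n\ge2$. Take one item and one scenario per vertex, so that $K=n$, and set

$$
p^k=\frac1n,\qquad r_i=1,\qquad \overline r_i=\frac1n,\qquad d_i=n^2,\qquad c=n^2+n-1,
$$

$$
\chi_i^k=\begin{cases}n^2&\text{if } i=k,\\ n&\text{if $i$ is adjacent to $k$},\\ 1&\text{otherwise.}\end{cases}
$$

This instance is built in polynomial time. In any scenario, additions earn at most $n\cdot\frac1n=1$. Now consider a first-stage set $S$.

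*If $S$ is independent, it fits in every scenario.* Indeed, its weight in scenario $k$ is at most $n^2+(n-1)$ when $k\in S$, and at most $n\cdot n$ when $k\notin S$. Doing nothing in the second stage is therefore feasible, and

$$|S|\le f(S)\le|S|+1. \tag{2}$$

In particular, $OPT\ge\alpha(G)$.

*If $S$ contains adjacent vertices $i$ and $k$, it does not fit in scenario $k$*, where these two items alone weigh $n+n^2>c$. Some item must then be removed in that scenario. The expected penalty is at least $\frac1n\cdot n^2=n$, so

$$f(S)\le|S|+1-n\le1. \tag{3}$$

Suppose that $S$ is the output of a polynomial-time $K^{-1+\epsilon}$-approximation algorithm. Let $I=S$ if $S$ is non-empty and independent, and let $I$ consist of any single vertex otherwise. Then $I$ is independent, and (2) and (3) give $f(S)\le2|I|$. Hence

$$
|I|\ \ge\ \tfrac12 f(S)\ \ge\ \tfrac12\,n^{-1+\epsilon}\,\alpha(G)\ \ge\ n^{-1+\epsilon/2}\,\alpha(G)
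$$

whenever $n\ge2^{2/\epsilon}$. The finitely many smaller graphs can be solved by enumeration. Theorem 1.1 with $\delta=\epsilon/2$ now yields $\mathcal P=\mathcal{NP}$. The second statement follows because $K^{-\frac12+\epsilon}\ge K^{-1+\epsilon}$. $\square$

The instances above have equally likely scenarios, positive integer weights of at most $n^2$, and the same rewards and penalty for all items. The theorem thus holds under these restrictions as well.

The next result adapts to two stages the familiar rounding of a basic solution for the $MDKP$ (see Caprara et al. [1]).

**Proposition 2.2** *The $TSKP$ with $K$ explicitly listed scenarios has a polynomial-time $\frac1{K+1}$-approximation algorithm.*

**Proof:** Collect the decisions on item $i$ in a vector $z_i=(x_i,(a_i^k,b_i^k)_{k=1}^K)$. Here $x_i$ stands for packing the item in the first stage, and $a_i^k$ and $b_i^k$ for adding and removing it in scenario $k$. Let $P_i$ be the polytope defined by

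$$0\le x_i\le1,\qquad 0\le a_i^k\le1-x_i,\qquad 0\le b_i^k\le x_i\qquad(k=1,\dots,K),$$

together with $a_i^k=0$ and $b_i^k=x_i$ for every $k$ with $\chi_i^k>c$. It is the convex hull of its slices $x_i=0$ and $x_i=1$. Both slices are $0/1$ cubes, so the vertices of $P_i$ are integral. Put

$$g_i(z_i)=r_ix_i+\sum_k p^k(\overline r_ia_i^k-d_ib_i^k).$$

The $TSKP$ asks to maximize $\sum_i g_i(z_i)$ over the integral points of $P=P_1\times\dots\times P_n$ that satisfy

$$\sum_i\chi_i^k\,(x_i+a_i^k-b_i^k)\le c\qquad(k=1,\dots,K). \tag{4}$$

Compute, in polynomial time, an optimal vertex $z$ of the linear relaxation. Let $F=F_1\times\dots\times F_n$ be the face of $P$ that contains $z$ in its relative interior. Then $\dim F\le K$. Otherwise $z$ could be moved both ways along a line in $F$ without changing the $K$ left-hand sides of (4), and would not be a vertex. Hence the set $B$ of items for which $z_i$ is not a vertex of $P_i$ has at most $K$ elements.

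Replacing $z_i$ by $0$ for all $i\in B$ gives a feasible integral solution of value $\sum_{i\notin B}g_i(z_i)$, since every term in (4) is non-negative. For each $i\in B$, take a vertex of $P_i$ that maximizes $g_i$, and set the variables of all other items to $0$. This is a feasible integral solution of value at least $g_i(z_i)$. The values of these at most $K+1$ solutions add up to at least $\sum_i g_i(z_i)\ge OPT\ge0$. The best of them therefore has value at least $OPT/(K+1)$. $\square$
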